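\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Y}{\pmb{Y}}
\newcommand{\tY}{\tilde{\pmb{Y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Vectors of subordinators that are determined by their copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A L\'evy copula can be combined with arbitrary marginal subordinators. We show that the ordinary copulas of the resulting process often leave no such freedom. We consider driftless vectors of subordinators whose entries jump simultaneously, have a finite fractional moment and have at least logarithmic small-jump activity. If two such vectors have the same copula on an unbounded set of times, then they have the same law up to a rescaling of the entries, provided that one of them satisfies a Weibull-type lower bound on the intensity of jumps that are much larger in one entry than in another. The bound is not needed if the vectors share one margin. No parametric form, scaling property or density is assumed. Under the same marginal conditions, the result covers compound vectors of subordinators with independent gamma, beta or lognormal scores, and all $\pmb\alpha$-Clayton L\'evy copula models.
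\end{abstract}

\section{Introduction}

Vectors of subordinators, that is, L\'evy processes with non-decreasing entries, describe quantities that accumulate together. They represent aggregate claims in \citet{EK}, business times in \citet{Sem} and random cumulative hazards in \citet{EL}. In each of these settings one would like to specify the marginal processes and their dependence separately.

L\'evy copulas achieve this separation at the level of the jumps; see \citet{CT} and \citet{KT}. The dependence between the values of a vector $\Y$ at time $t$ is described by a different object, the distributional copula $C_t$ of $\Y(t)$. The closest work to ours is that of \citet{KT}, who recover the L\'evy copula from $C_t$ as $t\downarrow0$ and observe that the evolution of $C_t$ involves the margins. \citet{BBM} study which dependence properties of $C_t$ can be read from the L\'evy copula, and \citet{Pal} obtains a Gaussian limit for $C_t$ as $t\to\infty$ in the compound Poisson case. Both limits forget almost everything about the margins. They leave open how much of the margins is retained by the copulas $C_t$ themselves.

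The question is especially natural for the compound random measures of \citet{GL}, in which the jumps of one directing subordinator are multiplied by random scores. \citet{RPL} study them as compound vectors of subordinators. They show that the correlation between two entries, when it exists, depends neither on time nor on the directing subordinator. They also extract from the construction the asymmetric $\pmb\alpha$-Clayton L\'evy copulas, which can be joined to any margins. Can the directing subordinator, or the margins, be changed while the distributional copulas stay fixed?

We prove that in a large nonparametric class they cannot. The class consists of the driftless vectors whose entries jump simultaneously, have a finite fractional moment and have at least the logarithmic small-jump activity of a gamma process. Within it, the copulas $C_t$ along any unbounded set of times, together with one margin, determine the whole law up to the scales of the entries. If the vector satisfies a weak lower bound on the intensity of unbalanced jumps, condition \eqref{W} below, then the copulas alone suffice. The bound holds for compound vectors with independent gamma, beta or lognormal scores and for every $\pmb\alpha$-Clayton model in the class. We also treat pairs of compound vectors in the class when a ratio of scores is bounded above and away from zero.

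Section 2 recalls the necessary notions and Section 3 states the main theorem. Sections 4 and 5 deal with compound vectors and with $\pmb\alpha$-Clayton L\'evy copulas. Section 6 discusses what remains open. The proofs are collected in the Appendix.

\section{Preliminaries}

All processes in this paper are time-homogeneous and have no drift, and $d\ge2$.

\begin{definition}
A vector of subordinators $\Y=(Y_1,\dots,Y_d)$ with L\'evy measure $\rho$ is a L\'evy process such that
\[
\E\big[e^{-\langle\pmb\lambda,\Y(t)\rangle}\big]
=\exp\Big\{-t\int\big(1-e^{-\langle\pmb\lambda,\pmb s\rangle}\big)\rho(\dd\pmb s)\Big\},
\qquad \pmb\lambda\in[0,\infty)^d,
\]
where $\rho$ is a measure on $[0,\infty)^d\setminus\{\pmb 0\}$ that integrates $\min\{1,\|\pmb s\|\}$. Its tail integral is $U(\pmb y)=\rho\{s_1\ge y_1,\dots,s_d\ge y_d\}$, and its marginal tail integrals are $U_i(y)=\rho\{s_i\ge y\}$.
\end{definition}

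The freedom offered by L\'evy copulas is expressed by the following version of Sklar's theorem.

\begin{theorem}[\citealp{CT,KT}]\label{thm:sklar}
For any positive L\'evy copula $\mathcal C$ and any tail integrals $U_1,\dots,U_d$ of subordinators,
\[
U(\pmb y)=\mathcal C\big(U_1(y_1),\dots,U_d(y_d)\big)
\]
is the tail integral of a vector of subordinators. Every vector of subordinators arises in this way, and $\mathcal C$ is unique on the product of the ranges of the $U_i$.
\end{theorem}

\begin{definition}[\citealp{GL,RPL}]
Let $\pmb W=(W_1,\dots,W_d)$ be a vector of scores with a density on $(0,\infty)^d$, and let $\rho^\star$ be the L\'evy measure of a subordinator, with tail integral $U^\star$. A vector of subordinators is compound, with directing measure $\rho^\star$, if
\[
\rho(B)=\int_0^\infty\Prob(z\pmb W\in B)\,\rho^\star(\dd z).
\]
\end{definition}

We work in the following class.

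\begin{definition}
A vector of subordinators is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $\rho$ is carried by $(0,\infty)^d$;
\item[(A2)] $\liminf_{\varepsilon\downarrow0}U_i(\varepsilon)/\log(1/\varepsilon)>0$ for every $i$;
\item[(A3)] $\int_{\{s_i>1\}}s_i^{\,p}\rho(\dd\pmb s)<\infty$ for some $p\in(0,1]$ and every $i$.
\end{enumerate}
\end{definition}

Condition (A1) says that the entries jump together, and it holds for every compound vector. Conditions (A2) and (A3) hold for gamma, generalized gamma, beta and stable margins. By (A2) each $Y_i(t)$, $t>0$, has a continuous distribution function \citep[Theorem 27.4]{Sato}, so $\Y(t)$ has a unique distributional copula $C_t$.

We call $\tY$ a \emph{rescaling} of $\Y$ if the process $\tY$ has the law of $(c_1Y_1,\dots,c_dY_d)$ for some $c_1,\dots,c_d>0$. Rescaling does not change $C_t$. In two familiar situations much more can be changed.

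\begin{example}\label{ex:trivial}
\textbf{Independent and proportional entries.} If the entries are independent, then $C_t$ is the product copula whatever the margins; here (A1) fails. If the entries are multiples of one subordinator, then $C_t(\pmb u)=\min_iu_i$ whatever that subordinator is; such a vector can be admissible.
\end{example}

\section{Results for vectors of subordinators}

This section contains the main result. To exclude proportional entries, we ask that jumps which are much larger in one entry than in another be not too rare. The condition is that, for some $i\ne j$ and some $k>0$,
\begin{equation}\tag{W}\label{W}
\rho\{s_j\ge rs_i,\ s_j\ge r^{-k}\}\ge\exp(-r^k)
\quad\text{for arbitrarily large }r.
\end{equation}
It concerns only one ordered pair of entries, and $k$ may be as large as one likes.

\begin{theorem}\label{thm:main}
Let $\Y$ and $\tY$ be admissible vectors of subordinators whose distributional copulas satisfy $C_t=\tilde C_t$ for all $t$ in an unbounded set $\mathcal T\subset(0,\infty)$. Suppose that either
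\begin{enumerate}[a)]
\item $\Y$ satisfies \eqref{W}, or
\item $\tilde Y_i\eqd cY_i$ for some index $i$ and some $c>0$.
\end{enumerate}
Then $\tY$ is a rescaling of $\Y$.
\end{theorem}

Thus an admissible vector that satisfies \eqref{W} has a different copula, at every sufficiently large time, from any given admissible vector that is not one of its rescalings. This contrasts with Theorem \ref{thm:sklar}, by which its L\'evy copula is compatible with all margins. The proof also shows that, if $\Y$ has finite means, then (A2) and (A3) can be replaced for both vectors by the condition that the L\'evy measure is infinite.

The argument compares the probabilities that the entries are unusually small. Equality of the copulas forces the two large deviation rate functions to agree after increasing changes of variable $\varphi_i$ in the separate coordinates, and we must show that these maps are linear. The rate functions alone are not enough for this.

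\begin{example}
\textbf{Equal rate functions.} For $0<\sigma<b<1$, the Laplace exponent $(\lambda_1^b+\lambda_2^b)^{\sigma/b}$ defines an admissible vector. Its rate function is $(I_1^q+I_2^q)^{1/q}$, where $I_1,I_2$ are the marginal rate functions and $q=b(1-\sigma)/\{\sigma(1-b)\}$. Different values of $\sigma$ give the same $q$.
\end{example}

We therefore compare the prefactors of the probabilities as well. This yields an equation of Monge--Amp\`ere type for the Laplace exponent, which is incompatible with a nonlinear $\varphi_i$ when exponential moments are absent. When they are present, we study the rate function at the boundary of its domain. There the curvatures of the maps $\varphi_i$ bound one another, and \eqref{W} forces them to vanish.

\section{Distributional copulas from compound vectors of subordinators}

For compound vectors the assumptions can be checked separately on the directing measure and on the scores. The compound structure also lets us treat bounded score ratios, which \eqref{W} does not cover.

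\begin{theorem}\label{thm:compound}
Let $\Y$ be a compound vector whose scores have finite means and whose directing measure satisfies
\[
\liminf_{\varepsilon\downarrow0}\frac{U^\star(\varepsilon)}{\log(1/\varepsilon)}>0,
\qquad
\int_1^\infty z^p\rho^\star(\dd z)<\infty\ \text{ for some }p\in(0,1].
\]
Then $\Y$ is admissible. Let $\tY$ be admissible, with $\tilde C_t=C_t$ on an unbounded set of times. Suppose that, for some $i\ne j$, either
\begin{enumerate}[a)]
\item $\Prob(W_j\ge rW_i,\ W_j\ge r^{-k})\ge\exp(-r^k)$ for some $k>0$ and arbitrarily large $r$, or
\item $W_j/W_i$ is bounded away from $0$ and $\infty$, and $\tY$ is also compound.
\end{enumerate}
Then $\tY$ is a rescaling of $\Y$.
\end{theorem}

For independent scores, a) holds as soon as one of $\Prob(W_i\le1/r)$ and $\Prob(W_j\ge r)$ is at least $\exp(-r^k)$ for some $k$ and arbitrarily large $r$. This includes gamma, beta and lognormal scores.

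As an illustration, fix independent gamma scores and let the directing measure vary subject to the conditions of Theorem \ref{thm:compound}. If $W_1$ has shape $\alpha_1$ and rate $\beta_1$, then the L\'evy density of $Y_1$ is a constant multiple of
\[
s^{\alpha_1-1}\int_0^\infty z^{-\alpha_1}e^{-\beta_1s/z}\rho^\star(\dd z),
\]
and this determines $\rho^\star$ by the uniqueness of Laplace transforms. So the directing measure, which has no effect on the correlations, is determined by the copulas up to a change of scale of its jumps.

\section{Application to $\pmb\alpha$-Clayton L\'evy copulas}

For $\sigma,\alpha_1,\alpha_2>0$, the $\pmb\alpha$-Clayton L\'evy copula $\mathcal C_{\sigma,\pmb\alpha}$ of \citet{RPL} vanishes on the axes and satisfies
\begin{equation}\label{eq:clayton}
\frac{\partial\mathcal C_{\sigma,\pmb\alpha}}{\partial z_2}(z_1,z_2)
=B_{\alpha_2+\sigma,\alpha_1}\Big(\frac{q_2}{q_1+q_2}\Big),
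\qquad
q_i=\Big(\frac{\Gamma(\alpha_i+\sigma)}{\Gamma(\alpha_i)z_i}\Big)^{1/\sigma},
\end{equation}
together with the same formula with the indices exchanged. Here $B_{a,b}$ is the Beta$(a,b)$ distribution function. The case $\alpha_1=\alpha_2=1$ is the Clayton L\'evy copula. The family was introduced to model asymmetric dependence, and we can now say exactly when the process itself has asymmetric copulas at large times.

\begin{theorem}\label{thm:clayton}
Let $\Y=(Y_1,Y_2)$ have L\'evy copula $\mathcal C_{\sigma,\pmb\alpha}$ and margins that satisfy (A2) and (A3), with continuous tail integrals.
\begin{enumerate}[a)]
\item $\Y$ is admissible and satisfies \eqref{W}. Hence its copulas on any unbounded set of times determine it, up to rescaling, among admissible vectors.
\item If $\alpha_1=\alpha_2$ and $Y_2\eqd cY_1$ for some $c>0$, then every $C_t$ is symmetric. Otherwise $C_t$ is asymmetric for all sufficiently large $t$.
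\end{enumerate}
\end{theorem}

For instance, the symmetric Clayton L\'evy copula joined to two gamma processes with different shape parameters produces asymmetric dependence at all large times.

\section{Discussion}

Under the conditions of Theorem \ref{thm:main}, margins and dependence can be chosen separately for the jumps of a vector of subordinators but not for its values. This is a statement about identification. The proof uses exponentially small probabilities and gives no rate of estimation.

Several cases are not settled here. Example \ref{ex:trivial} shows that neither (A1) nor \eqref{W} can simply be deleted from part a) of Theorem \ref{thm:main}. However, we do not know whether \eqref{W} can be replaced by the condition that the entries are not all proportional. Dependent entries that also jump separately are not covered, and neither are compound Poisson processes. We also leave open whether a bounded set of times is enough.

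\appendix
\section{Proofs}

\subsection*{Proof of Theorem \ref{thm:main}}

Admissibility and equality of copulas pass to pairs of entries, so we take $d=2$ until the last step. A tilde marks objects that belong to $\tY$, and $t\to\infty$ along $\mathcal T$. The letter $C$ denotes finite constants that may change from line to line.

\subsubsection*{Step 1. Notation}

For $\theta\in\R^2$ let
\[
K(\theta)=\int\big(e^{\langle\theta,\pmb s\rangle}-1\big)\rho(\dd\pmb s)\in(-\infty,\infty].
\]
Subscripts on $K$ denote partial derivatives. We define $K_2(\theta)=\int s_2e^{\langle\theta,\pmb s\rangle}\rho(\dd\pmb s)\in(0,\infty]$ for every $\theta$. Put $k_1(\eta)=K(\eta,0)$ and $k_2(\eta)=K(0,\eta)$, and let $I,I_1,I_2$ be the Legendre transforms of $K,k_1,k_2$. Set $m_i=\E[Y_i(1)]\in(0,\infty]$ and $Q=(0,m_1)\times(0,m_2)$.

The function $k_i'$ maps $(-\infty,0)$ increasingly onto $(0,m_i)$, with inverse $\eta_i=I_i'$. Moreover,
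\begin{equation}\label{eq:a}
I_i\big(k_i'(-\lambda)\big)=a_i(\lambda):=\int\big(1-e^{-\lambda s_i}-\lambda s_ie^{-\lambda s_i}\big)\rho(\dd\pmb s)
\end{equation}
increases from $0$ to $\infty$ with $\lambda$, because $\rho$ is infinite. Hence $I_i$ is a decreasing analytic diffeomorphism of $(0,m_i)$ onto $(0,\infty)$. We define on $(0,m_i)$ the analytic functions
\[
\varphi_i=\tilde I_i^{-1}\circ I_i,\qquad
u_i=-\frac{\varphi_i''}{\varphi_i'},\qquad
A_i=\frac{I_i''}{(I_i')^2},\qquad
g_i=\frac1{\eta_i}\log\frac{\tilde A_i}{A_i},
\]
where $\tilde A_i$ is always evaluated at $\varphi_i(x)$. Write $\Phi(x,y)=(\varphi_1(x),\varphi_2(y))$. Differentiating $I_i=\tilde I_i\circ\varphi_i$ twice, and using $A_i=1/\{\eta_i^2k_i''(\eta_i)\}$, gives
\begin{equation}\label{eq:marg}
u_i=\eta_i(\tilde A_i-A_i),\qquad
1+\eta_iu_i\,k_i''(\eta_i)=\tilde A_i/A_i=e^{\eta_ig_i}.
\end{equation}
Since $\varphi_i(0+)=0$, we have $u_i\equiv0$ exactly when $\varphi_i(x)=c_ix$ for some $c_i>0$. By Legendre duality this means that $\tilde k_i(\eta)=k_i(c_i\eta)$ for $\eta<0$, that is, $\tilde Y_i\eqd c_iY_i$.

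\subsubsection*{Step 2. Two consequences of equal copulas}

We need a coarse local limit theorem that requires no non-lattice assumption. Its proof is the classical smoothing argument; compare \citet{Stone}.

\begin{lemma}\label{lem:llt}
Let $Z$ be a centred L\'evy process in $\R^n$ such that $Z(1)$ has a finite nonsingular covariance matrix $V$. Put $M_t=(2\pi t)^{n/2}(\det V)^{1/2}\,\Prob(Z(t)\in\cdot)$. The $M_t$-masses of unit cubes are bounded, uniformly in their position and in $t\ge1$, and
\[
\limsup_{t\to\infty}\big|M_t([-L,L]^n)-(2L)^n\big|=O(L^{n-1}),\qquad L\to\infty.
\]
If $n=1$ and $Z(1)$ has no atoms, then $M_t$ converges vaguely to Lebesgue measure.
\end{lemma}

\begin{proof}
Choose a Schwartz probability density $q$, with $q(0)>0$, whose Fourier transform is supported in a ball on which $|\E e^{i\langle\xi,Z(1)\rangle}|\le e^{-c|\xi|^2}$ for some $c>0$. By Fourier inversion and the substitution $\xi\mapsto\xi/\sqrt t$, the functions $q*M_t$ are uniformly bounded and converge pointwise to $1$. The bound on unit cubes follows. The integral of $q*M_t$ over $[-L,L]^n$ tends to $(2L)^n$. It differs from $M_t([-L,L]^n)$ by $O(L^{n-1})$ uniformly in $t$, by the bound on cubes and the rapid decay of $q$. In the atomless case with $n=1$, the ball can be arbitrarily large. Then $q$ can be arbitrarily concentrated at $0$, which gives vague convergence.
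\end{proof}

Let $F_{i,t}$ be the distribution function of $Y_i(t)$ and let $x\in(0,m_i)$. Exponential tilting by $\eta_i(x)$ and Lemma \ref{lem:llt} give the estimate of \citet{BR},
\begin{equation}\label{eq:BR}
F_{i,t}(tx+w)\sim\Big(\frac{A_i(x)}{2\pi t}\Big)^{1/2}\exp\{-tI_i(x)-\eta_i(x)w\}.
\end{equation}
By monotonicity it holds uniformly for bounded $w$. For $t\in\mathcal T$ we realize $\Y(t)$ and $\tY(t)$ on one space, so that $F_{i,t}(Y_i(t))=\tilde F_{i,t}(\tilde Y_i(t))$ for $i=1,2$. Put
\[
w_i=Y_i(t)-tx,\qquad \tilde w_i=\frac{\tilde Y_i(t)-t\varphi_i(x)}{\varphi_i'(x)}.
\]
Comparing \eqref{eq:BR} for the two vectors yields
\begin{equation}\label{eq:shift}
\tilde w_i=w_i+\tfrac12g_i(x)+o(1),
\end{equation}
uniformly on the event that $w_i$ or $\tilde w_i$ lies in a fixed bounded set.

\begin{lemma}\label{lem:rate}
We have $I=\tilde I\circ\Phi$ on $Q$. The entries of $\Y$ are proportional if and only if those of $\tY$ are.
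\end{lemma}

\begin{proof}
Cram\'er's theorem in its weak form needs no moment assumption \citep[Theorem 6.1.3]{DZ}. It gives
\[
-I(z)=\lim_{\delta\downarrow0}\liminf_{t\to\infty}\frac1t\log\Prob\big(|\Y(t)/t-z|<\delta\big),
\]
and the same with $\limsup$. The statement passes from integer to real $t$ because increments over times at most one are tight and independent of the past.

If $0<x<x'<m_i$, then \eqref{eq:BR} gives $F_{i,t}(tx)<\tilde F_{i,t}(t\varphi_i(x'))$ and $\tilde F_{i,t}(t\varphi_i(x))<F_{i,t}(tx')$ for large $t$. So, for $z\in Q$ and any neighbourhood $\tilde N$ of $\Phi(z)$, there is a neighbourhood $N$ of $z$ such that $\Y(t)/t\in N$ implies $\tY(t)/t\in\tilde N$ for all large $t\in\mathcal T$. Therefore $\tilde I(\Phi(z))\le I(z)$, and equality follows by symmetry.

If the entries are proportional, then $\{I<\infty\}$ lies in a line. If they are not, then the Hessian of $K$ is positive definite on $(-\infty,0)^2$, and $\nabla K$ maps this quadrant onto an open subset of $Q\cap\{I<\infty\}$. This proves the second assertion.
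\end{proof}

\emph{From here to the end of Step 4, the entries are not proportional.} Then $K$ and $\tilde K$ are strictly convex on their domains.

\begin{lemma}\label{lem:MA}
Let $\theta\in(-\infty,0)^2$ and $(x,y)=\nabla K(\theta)$, and put $d_1=\theta_1u_1(x)$ and $d_2=\theta_2u_2(y)$. Then, at $\theta$,
\begin{equation}\label{eq:MA}
(1+d_1K_{11})(1+d_2K_{22})-d_1d_2K_{12}^2=\exp\{\theta_1g_1(x)+\theta_2g_2(y)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $V$ be the Hessian of $K$ at $\theta$ and let $S=\theta_1g_1(x)+\theta_2g_2(y)$. Near $(x,y)$ the function $I$ is analytic, and at that point it has gradient $\theta$ and Hessian $V^{-1}$. By Lemma \ref{lem:rate}, $\tilde I$ is analytic near $\Phi(x,y)$. Its gradient there is
\[
\tilde\theta=\big(\theta_1/\varphi_1'(x),\ \theta_2/\varphi_2'(y)\big)\in(-\infty,0)^2,
\]
so $\nabla\tilde K(\tilde\theta)=\Phi(x,y)$.

Define $w=(w_1,w_2)$ and $\tilde w=(\tilde w_1,\tilde w_2)$ as above, centred at $x$ and $y$ respectively. Tilting $\Y(t)$ by $\theta$ and $\tY(t)$ by $\tilde\theta$ gives probabilities $P$ and $\tilde P$ with densities
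\[
e^{\langle\theta,w\rangle+tI(x,y)}\qquad\text{and}\qquad e^{\langle\theta,\tilde w\rangle+tI(x,y)}.
\]
Under $P$, $w$ is the value at time $t$ of a centred L\'evy process with covariance $V$. The same holds for $\tilde w$ under $\tilde P$, with a covariance $V'$. Differentiating $I=\tilde I\circ\Phi$ twice shows that $(V')^{-1}=V^{-1}+\operatorname{diag}(d_1,d_2)$.

Let $B=\{w\in[-L,L]^2\}$. By \eqref{eq:shift}, $\tilde P(B)=e^{S/2+o(1)}P(B)$. Also, for large $t$, $B$ lies between the events that $\tilde w$ belongs to the centred squares of half-sides $L-C$ and $L+C$, with $C$ independent of $L$. Apply Lemma \ref{lem:llt} to both sides, and let $t\to\infty$ and then $L\to\infty$. We obtain $\det V/\det V'=e^S$, which is \eqref{eq:MA}.
\end{proof}

The rest of the proof depends on the number
\[
\tau=\sup\{\theta_2:\ K(\theta_1,\theta_2)<\infty\text{ for some }\theta_1\}\in[0,\infty].
\]

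\subsubsection*{Step 3. The case $\tau=0$}

The next two lemmas show that $\varphi_2$ is linear in this case.

\begin{lemma}\label{lem:CK}
If $K_2(-\lambda_0,0)<\infty$ for some $\lambda_0>0$ and $u_2\not\equiv0$, then $\tau>0$.
\end{lemma}

\begin{proof}
On $(\lambda_0,\infty)$ the function $K_2(-\lambda,0)$ is continuous and strictly decreasing, with values in $(0,m_2)$. The zeros of $u_2$ are isolated, so there is $\lambda_1>\lambda_0$ with $u_2(K_2(-\lambda_1,0))\ne0$. For $\theta_1<-\lambda_0$ and $\theta_2\le0$ write
\[
K(\theta)=k_1(\theta_1)+\theta_2H(\theta),\qquad H(\theta)=\int_0^1K_2(\theta_1,z\theta_2)\,\dd z.
\]
The functions $H_1,H_{11},K_2,K_{12}$ are continuous up to $\theta_2=0$.

Substitute $K_1=k_1'+\theta_2H_1$ and $K_{11}=k_1''+\theta_2H_{11}$ in \eqref{eq:MA}, and regard both sides as analytic functions of the independent variables $\theta,H_1,H_{11},K_2,K_{12},K_{22}$. By \eqref{eq:marg} they agree identically when $\theta_2=0$, so their difference is divisible by $\theta_2$. The quotient is affine in $K_{22}$, with coefficient $u_2(K_2)(1+d_1K_{11})$. At $(-\lambda_1,0)$ this coefficient is not zero, again by \eqref{eq:marg}. Hence
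\begin{equation}\label{eq:solved}
K_{22}=F(\theta,H_1,H_{11},K_2,K_{12})
\end{equation}
for $\theta_1$ in an open interval $N$ around $-\lambda_1$ and small $\theta_2<0$. Here $F$ is analytic near the value of its arguments at $(-\lambda_1,0)$.

Let $\mu_n(\theta_1)=\int s_2^ne^{\theta_1s_1}\rho(\dd\pmb s)$, and suppose that $\mu_1,\dots,\mu_n$ are finite on $N$. Then $H_1,H_{11},K_2,K_{12}$ have $n-1$ continuous $\theta_2$-derivatives up to $\theta_2=0$. By \eqref{eq:solved}, $\partial_2^{n+1}K$ stays bounded as $\theta_2\uparrow0$, so $\mu_{n+1}$ is finite on $N$ by monotone convergence. By induction $H$ is smooth up to $\theta_2=0$, and its Taylor series at $(-\lambda_1,0)$ solves \eqref{eq:solved} formally.

We prove that this series converges by the majorant method for equations of Fuchsian type; compare \citet{BG}. Consider the formal series $G(\theta_1,r)=H(\theta_1,r^2)-H(\theta_1,0)$. With $\theta_2=r^2$ we have
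\[
K_2=H+\tfrac12rG_r,\qquad K_{12}=H_1+\tfrac12rG_{1r},\qquad 4K_{22}=G_{rr}+\frac3rG_r.
\]
As $H(\theta_1,0)=\mu_1(\theta_1)$ is analytic, \eqref{eq:solved} becomes
\[
G_{rr}+\frac3rG_r=F^*(\theta_1,r,G,G_1,G_r,G_{11},G_{1r}),\qquad G=G_r=0\ \text{ at }r=0,
\]
with $F^*$ analytic near $(-\lambda_1,0,\dots,0)$. Let $\bar F$ be obtained from $F^*$ by taking the absolute values of its Taylor coefficients there. By the Cauchy--Kovalevskaya theorem, the problem
\[
\bar G_{rr}=\bar F(\theta_1,r,\bar G,\bar G_1,\bar G_r,\bar G_{11},\bar G_{1r}),\qquad \bar G=\bar G_r=0\ \text{ at }r=0,
\]
has an analytic solution. In both problems, the coefficient of $r^n$ on the right involves only powers of $r$ up to $n+1$ in the unknown. The left sides send $r^{n+2}$ to $(n+2)(n+4)r^n$ and to the smaller multiple $(n+2)(n+1)r^n$, respectively. By induction the coefficients of $\bar G$ dominate those of $G$ in absolute value, so $G$ converges.

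It follows that $\sum_{n\ge1}\mu_n(-\lambda_1)\theta_2^n/n!<\infty$ for some $\theta_2>0$. This means that $K(-\lambda_1,\theta_2)<\infty$.
\end{proof}

Only the next lemma uses more of (A2) and (A3) than the fact that the L\'evy measures are infinite.

\begin{lemma}\label{lem:infinite}
If $K_2(-\lambda,0)=\infty$ for all $\lambda>0$, then $u_2\equiv0$.
\end{lemma}

\begin{proof}
Here $m_2=\infty$. Suppose that $u_2$ has no zero on some compact interval $J$ of positive length. For $y\in J$ let $\mu=\mu(\lambda,y)>0$ solve $K_2(-\lambda,-\mu)=y$. Then $\mu$ decreases in both arguments and $\partial\mu/\partial y=-1/K_{22}$. By (A1), $\mu\to0$ uniformly on $J$ as $\lambda\to\infty$. We shall see that \eqref{eq:MA} forces $\mu$ to vary too fast in $y$ for this.

\emph{Marginal bounds.} Write $a=a_1$ as in \eqref{eq:a}, and let $v(\lambda)=\lambda a'(\lambda)=\lambda^2k_1''(-\lambda)$. Thus $A_1=1/v(\lambda)$ at $x=k_1'(-\lambda)$. Comparing integrands gives
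\[
v\le2a,\qquad \lambda v'\le2v,\qquad a(\lambda)\ge U_1(1/\lambda)/4.
\]
By (A2), $U_1(\varepsilon)\ge c_0\log(1/\varepsilon)$ for some $c_0>0$ and all small $\varepsilon$, so $a\ge(c_0/4)\log\lambda$ for large $\lambda$. With $\varepsilon=\exp\{-(4a+1)/c_0\}$ we get $\rho\{\varepsilon\le s_1<1/\lambda\}\ge1$, and hence $v\ge\varepsilon^2/e$. The same reasoning applies to $\tY$. Therefore, for small $x$,
\begin{equation}\label{eq:Abounds}
\frac1{2I_1(x)}\le A_1,\ \tilde A_1\le e^{CI_1(x)}.
\end{equation}

\emph{Choice of $\lambda$.} Fix a large $\lambda_0$, and put $v_0=c_0/16$ and
\[
\mathcal G=\{\lambda\ge\lambda_0:\ v>v_0,\ \lambda v'\ge-v\}.
\]
We claim that
\begin{equation}\label{eq:good}
\int_{\mathcal G}\frac va\,\frac{\dd\lambda}\lambda=\infty.
\end{equation}
While $a$ grows from a large value $T$ to $2T$, $\log\lambda$ grows by at most $8T/c_0$. The set $\{v\le v_0\}$ therefore accounts for at most $T/2$ of the growth of $a$. So the integral in \eqref{eq:good} is infinite when taken over $\{v>v_0\}$. Now consider the positive function $\max\{v,v_0\}/a$. Almost everywhere, its derivative with respect to $\log\lambda$ is at most $2v/a$ on $\mathcal G$, at most $-v/a$ on $\{v>v_0\}\setminus\mathcal G$, and at most $0$ elsewhere. If \eqref{eq:good} failed, this function would become negative.

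\emph{Choice of $y$.} With $\mu=\mu(\lambda,y)$, set
\[
\Delta(\lambda,y)=\int\lambda s_1(1+\lambda s_1)e^{-\lambda s_1}(1-e^{-\mu s_2})\rho(\dd\pmb s).
\]
Since $\mu$ decreases in $\lambda$, Tonelli's theorem and (A3) give, for $\lambda\ge\lambda_0$,
\[
D(\lambda,y):=\int_\lambda^\infty\Delta(\lambda',y)\frac{\dd\lambda'}{\lambda'}
\le2\int(1-e^{-\mu s_2})\rho(\dd\pmb s)\le C\mu^p.
\]
Consequently, uniformly on $J$,
\[
\int_{\lambda_0}^\infty\Delta\mu^{-p/2}\frac{\dd\lambda}\lambda
\le C\int_{\lambda_0}^\infty\Delta D^{-1/2}\frac{\dd\lambda}\lambda\le C.
\]
Integrate over $J$, compare with \eqref{eq:good} and apply Markov's inequality. We find arbitrarily large $\lambda\in\mathcal G$ for which
\begin{equation}\label{eq:delta}
\delta:=\Delta/v\le\mu^{p/2}/a
\end{equation}
holds on a subset of $J$ of at least half its length.

\emph{The contradiction.} Fix such $\lambda$ and $y$; the constants below do not depend on them. Let $x=K_1(-\lambda,-\mu)$ and $\ell=-\eta_1(x)>\lambda$. By the definition of $\Delta$,
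\[
\int_\lambda^\ell k_1''(-z)\,\dd z=k_1'(-\lambda)-x\le\frac\Delta\lambda,
\qquad
0\le k_1''(-\lambda)-K_{11}\le\frac\Delta{\lambda^2}.
\]
The function $k_1''$ is log-convex and $\lambda v'\ge-v$, so
\[
e^{-3(z-\lambda)/\lambda}\le k_1''(-z)/k_1''(-\lambda)\le1,\qquad z\ge\lambda.
\]
Hence $1-e^{-3(\ell-\lambda)/\lambda}\le3\delta$. It follows that each of $\ell/\lambda$, $\lambda^2K_{11}/v$ and $vA_1(x)$ equals $1+O(\delta)$, and that $I_1(x)=a(\ell)\le(\ell/\lambda)^2a=O(a)$.

Put $R=\tilde A_1/A_1$ at $x$. By \eqref{eq:Abounds} and $v>v_0$, both $1/R$ and $|\log R|$ are $O(a)$. By \eqref{eq:marg}, $d_1=\lambda\ell A_1(R-1)$. Therefore
\[
\frac{1+d_1K_{11}}R=1+O(a\delta),\qquad
\frac{e^{-\lambda g_1(x)}}R=R^{\lambda/\ell-1}=1+O(a\delta).
\]
The Cauchy--Schwarz inequality and $ze^{-z}\le1-e^{-z}$ give $\mu\lambda^2K_{12}^2\le y\Delta$. As $d_2=-\mu u_2(y)$, it follows that $d_1d_2K_{12}^2/R=O(a\delta)$. Dividing \eqref{eq:MA} by $R$ and using \eqref{eq:delta}, we obtain
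\[
1-\mu u_2(y)K_{22}=1+O(\mu^{p/2}).
\]
Thus $-\partial(\mu^{p/2})/\partial y=p\mu^{p/2}/(2\mu K_{22})$ is bounded below by a positive constant on half of $J$. Since $\mu$ is positive and decreasing in $y$, this contradicts the uniform convergence $\mu\to0$.
\end{proof}

\subsubsection*{Step 4. The case $\tau>0$}

This step uses Lemma \ref{lem:rate} and convexity. Define
\[
\Lambda(\lambda,y)=\sup_{z\in\R}\{zy-K(-\lambda,z)\},
\qquad\text{so that}\qquad
I(x,y)=\sup_{\lambda\in\R}\{\Lambda(\lambda,y)-\lambda x\}.
\]
For $\lambda,y>0$ the first supremum is attained only at
\[
\vartheta(\lambda,y)=\sup\{z:\ K_2(-\lambda,z)\le y\}=\partial_y\Lambda(\lambda,y).
\]
The function $\vartheta$ is non-decreasing in both arguments, and it is concave in $\lambda$ because $K_2$ is convex. The function $\Lambda$ is concave and strictly increasing in $\lambda$. Its right derivative $x(\lambda,y)>0$ is therefore non-increasing in $\lambda$ and non-decreasing in $y$.

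As $K$ is strictly convex on its domain, $I$ is differentiable at every point where it has a subgradient \citep[Theorems 26.1 and 26.3]{Rock}. Hence $x$ is a supergradient of $\Lambda(\cdot,y)$ at $\lambda$ if and only if
\begin{equation}\label{eq:grad}
\nabla I(x,y)=\big(-\lambda,\vartheta(\lambda,y)\big),
\end{equation}
and in that case $I(x,y)=\Lambda(\lambda,y)-\lambda x$. In particular $(x,y)$ determines $\lambda$, and $\lambda$ is non-decreasing in $y$ for fixed $x$. For fixed $y$, we have $\lambda\to\infty$ exactly when $x$ decreases to
\[
x_0(y)=\lim_{\lambda\to\infty}\Lambda(\lambda,y)/\lambda=\inf\{x:\ I(x,y)<\infty\}.
\]
If $y<m_2$, then $K_2(\theta)=y$ for some $\theta\in(-\infty,0)^2$, so $x_0(y)\le K_1(\theta)<m_1$. Lemma \ref{lem:rate} now gives $\tilde x_0(\varphi_2(y))=\varphi_1(x_0(y))$, where $\varphi_1(0)=0$. For $x$ close to $x_0(y)$, it also shows that the gradient \eqref{eq:grad} corresponds to
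\begin{equation}\label{eq:transfer}
\tilde\lambda=\frac\lambda{\varphi_1'(x)},\qquad
\tilde\vartheta\big(\tilde\lambda,\varphi_2(y)\big)=\frac{\vartheta(\lambda,y)}{\varphi_2'(y)},
\end{equation}
and that $\lambda\to\infty$ if and only if $\tilde\lambda\to\infty$.

\begin{lemma}\label{lem:tau}
We have $\vartheta(\lambda,y)\to\tau$ as $\lambda\to\infty$. If $0<\tau<\infty$, then $\varphi_2$ is linear. If $\tau=\infty$, then $\tilde\tau=\infty$.
\end{lemma}

\begin{proof}
Clearly $\vartheta\le\tau$. For $z<\tau$, the quantity $K_2(-\lambda,z)$ is finite for large $\lambda$, and it tends to $0$ by (A1) and dominated convergence. This proves the limit. By \eqref{eq:transfer}, $\tau=\tilde\tau\varphi_2'(y)$ for every $y\in(0,m_2)$.
\end{proof}

\emph{For the rest of this step, $\tau=\infty$.} The function $\vartheta(\cdot,1)$ is bounded below on $(0,\infty)$, since $K_2(0,z)\to0$ as $z\to-\infty$. Adding a constant to it gives a positive, concave, increasing and unbounded function $f$. Its elasticity $\iota(\lambda)=\lambda f'(\lambda)/f(\lambda)$, defined with the right derivative, lies in $[0,1]$. Put $\Psi(\lambda)=-k_1(-\lambda)$. We claim that, for each fixed $y>0$ and as $\lambda\to\infty$,
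\begin{equation}\label{eq:affine}
\vartheta(\lambda,y)\sim f(\lambda),\qquad
\Lambda(\lambda,y)=\Psi(\lambda)+\{y+o(1)\}f(\lambda).
\end{equation}

To prove this, fix $y_1<y_2$ and $\varepsilon>0$, and choose $L$ with $e^{\varepsilon L}>2y_2/y_1$. Let $z=(1+\varepsilon)\vartheta(\lambda,y_1)$, which tends to infinity. Then $K_2(-\lambda,z)>y_1$. The jumps with $s_2\le L/z$ contribute at most $e^L\int_{\{s_2\le L/z\}}s_2\,\rho(\dd\pmb s)=o(1)$ to this integral. Hence, for large $\lambda$,
\[
K_2\big(-\lambda,(1+\varepsilon)z\big)\ge e^{\varepsilon L}y_1/2>y_2,
\]
so $\vartheta(\lambda,y_2)\le(1+\varepsilon)^2\vartheta(\lambda,y_1)$. This gives the first part of \eqref{eq:affine}. For the second, note that $\Lambda-\Psi=\sup_z\int_0^z\{y-K_2(-\lambda,z')\}\dd z'$. For $0<y'<y$ and large $\lambda$, this lies between $(y-y')\vartheta(\lambda,y')$ and $y\,\vartheta(\lambda,y)$. Letting $y'\downarrow0$ proves the claim.

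Since $\Psi(\lambda)=o(\lambda)$, it follows that $x_0(y)=\beta y$, where $\beta=\lim_{\lambda\to\infty}f(\lambda)/\lambda\ge0$. We measure the curvature of $\varphi_i$ by
\[
r_i(x)=x|u_i(x)|,\qquad \bar r_i=\limsup_{x\downarrow0}r_i(x)\in[0,\infty].
\]

\begin{lemma}\label{lem:compare}
Let $y\in(0,m_2)$. If $\beta>0$, then $r_2(y)\le r_1(\beta y)$. If $\beta=0$, then $r_2(y)\le\bar r_1$. If $\beta=0$ and $\liminf_{\lambda\to\infty}\tilde\iota(\lambda)<1$, then $r_2(y)\le\gamma\bar r_1$ for some $\gamma\in(0,1)$ that does not depend on $y$.
\end{lemma}

\begin{proof}
Fix $y=y_1<y_2<m_2$ and $\varepsilon\in(0,0.1)$. Given a large $\lambda'$, define $\lambda''$ by $f(\lambda'')=(1+\varepsilon)f(\lambda')$. By \eqref{eq:affine},
\[
\int_{\lambda'}^{\lambda''}x(\lambda,y_j)\,\dd\lambda
=\Psi(\lambda'')-\Psi(\lambda')+\{\varepsilon y_j+o(1)\}f(\lambda'),\qquad j=1,2.
\]
Since $\Psi$ increases, there is $\lambda\in[\lambda',\lambda'']$ at which the points $x_j=x(\lambda,y_j)$ satisfy
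\[
1\le x_2/x_1\le(1+\varepsilon)y_2/y_1.
\]
Put $\tilde\lambda_j=\lambda/\varphi_1'(x_j)$. By \eqref{eq:transfer} and \eqref{eq:affine}, $\tilde f(\tilde\lambda_j)\sim f(\lambda)/\varphi_2'(y_j)$. So, if $\tilde\iota\le\gamma$ between $\tilde\lambda_1$ and $\tilde\lambda_2$, then
\begin{align*}
\Big|\log\frac{\varphi_2'(y_2)}{\varphi_2'(y_1)}\Big|
&\le\gamma\Big|\log\frac{\varphi_1'(x_2)}{\varphi_1'(x_1)}\Big|+o(1)\\
&\le\gamma\Big(\max_{[x_1,x_2]}r_1\Big)\log\frac{(1+\varepsilon)y_2}{y_1}+o(1).
\end{align*}
We can always take $\gamma=1$. Let $\lambda'\to\infty$, so that $x_j\to\beta y_j$. Then let $\varepsilon\downarrow0$ and $y_2\downarrow y_1$. This gives the first two assertions.

For the third, choose $\kappa>0$ with $\liminf\tilde\iota<1-2\kappa$. By concavity, $(1-\tilde\iota)\tilde f=\tilde f-\lambda\tilde f'$ is non-decreasing. So there are arbitrarily large $T$ such that $\tilde\iota\le1-\kappa$ wherever $T\le\tilde f\le2T$. Take $y_2$ so close to $y_1$ that $\varphi_2'(y_2)/\varphi_2'(y_1)\in[1/1.1,\,1.1]$, and choose $\lambda'$ with $f(\lambda')=1.3\,T\varphi_2'(y_1)$. For large $T$ both values $\tilde f(\tilde\lambda_j)$ lie in $[T,2T]$, so the argument applies with $\gamma=1-\kappa$.
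\end{proof}

\begin{lemma}\label{lem:gain}
If \eqref{W} holds with $(i,j)=(1,2)$, then $\beta=0$ and $\bar r_2<\infty$. Moreover, either $\bar r_2=0$ or $\liminf_{\lambda\to\infty}\tilde\iota(\lambda)<1$.
\end{lemma}

\begin{proof}
Take $r$ as in \eqref{W}, and let $z=4r^{2k}$ and $\lambda=rz/2$. On the set in \eqref{W} we have $zs_2-\lambda s_1\ge2r^k$. Hence $K_2(-\lambda,z)\ge r^{-k}e^{r^k}>1$, and $\vartheta(\lambda,1)\le z$. Thus $f(\lambda)=O(\lambda^{2k/(2k+1)})$ along a sequence tending to infinity. In particular $\beta=0$, and therefore also $\tilde\beta=0$.

For a function $h$ write $h^\circ(\lambda)=2h(\lambda)-h(2\lambda)$. By concavity and positivity, $\Psi^\circ\ge0$ and $f^\circ\ge0$. Define
\[
b_0=\limsup_{\lambda\to\infty}\frac{\Psi^\circ(\lambda)}{f(\lambda)},\qquad
b_1=\limsup_{\lambda\to\infty}\frac{f^\circ(\lambda)}{f(\lambda)},\qquad
\omega(y)=\limsup_{x\downarrow0}\frac{I(x,y)}{\partial_yI(x,y)}.
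\]
We have $b_1>0$. Otherwise $f(2\lambda)/f(\lambda)\to2$, so $\log f(\lambda)/\log\lambda\to1$, contrary to the bound above.

By concavity of $\Lambda$ in $\lambda$, we have $I(x,y)\le\Lambda^\circ(\lambda,y)$ when $x$ is a supergradient at $\lambda$, and $I(x,y)\ge\Lambda^\circ(\lambda,y)$ when $x$ is a supergradient at $2\lambda$. By \eqref{eq:affine}, $\Lambda^\circ=\Psi^\circ+yf^\circ+o(f)$. Since $f(2\lambda)\le2f(\lambda)$, we conclude that
\begin{equation}\label{eq:omega}
\tfrac12\max\{b_0,yb_1\}\le\omega(y)\le b_0+yb_1.
\end{equation}
This derivation did not use \eqref{W}, so \eqref{eq:omega} also holds for $\tY$. By Lemma \ref{lem:rate}, $\tilde\omega(\varphi_2(y))=\varphi_2'(y)\omega(y)$.

Next we show that
\begin{equation}\label{eq:ubound}
|u_2(y)|\le1/\omega(y),\qquad 0<y<m_2.
\end{equation}
Fix $y_1<y_2<m_2$ and put $D=|\log\{\varphi_2'(y_2)/\varphi_2'(y_1)\}|$. Let $x\downarrow0$ and $\lambda_j=-\partial_xI(x,y_j)$, so that $\lambda_1\le\lambda_2$. The ratio $\partial_yI(x,y_2)/\partial_yI(x,y_1)$ is at least $1$ by convexity. It is at most $\{1+o(1)\}\lambda_2/\lambda_1$ by \eqref{eq:affine} and $\iota\le1$. The corresponding ratio for $\tilde I$ obeys the same bounds, because $\tilde\lambda_2/\tilde\lambda_1=\lambda_2/\lambda_1$. The quotient of the two ratios is $\varphi_2'(y_2)/\varphi_2'(y_1)$. Hence $\lambda_2\ge\{e^D-o(1)\}\lambda_1$.

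Integrating in $x$, and using $I(x,y_1)\ge I_1(x)\to\infty$, we get $I(x,y_2)\ge\{e^D-o(1)\}I(x,y_1)$. Convexity in $y$ then gives
\[
(y_2-y_1)\,\partial_yI(x,y_2)\ge I(x,y_2)-I(x,y_1)\ge\{1-e^{-D}-o(1)\}I(x,y_2).
\]
So $1-e^{-D}\le(y_2-y_1)/\omega(y_2)$. Letting $y_1\uparrow y_2$ proves \eqref{eq:ubound}.

From \eqref{eq:omega} and \eqref{eq:ubound} we obtain $r_2\le2/b_1<\infty$. Also $\tilde\omega>0$, so $\tilde b_0>0$ or $\tilde b_1>0$. If $\tilde b_1>0$, then the inequality
\[
\tilde f^\circ(\lambda)\le\{1-\tilde\iota(2\lambda)\}\tilde f(2\lambda)\le2\{1-\tilde\iota(2\lambda)\}\tilde f(\lambda)
\]
gives $\liminf\tilde\iota<1$. If $\tilde b_0>0$, then $\tilde\omega$ is bounded away from zero, and \eqref{eq:ubound} gives $|u_2|\le C\varphi_2'$. In that case $u_2=-(\log\varphi_2')'$ is integrable at $0$, so $\varphi_2'$ is bounded near $0$. Hence $u_2$ is bounded near $0$, and $\bar r_2=0$.
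\end{proof}

\subsubsection*{Step 5. Conclusion}

For a non-proportional pair, Lemmas \ref{lem:CK}, \ref{lem:infinite} and \ref{lem:tau} show that either $\varphi_2$ is linear or $\tau=\infty$. Together with Lemma \ref{lem:compare}, this gives in every case
\begin{equation}\label{eq:sym}
\bar r_2\le\bar r_1,\qquad\text{and}\qquad\varphi_1\text{ linear}\ \Longrightarrow\ \varphi_2\text{ linear}.
\end{equation}
The same holds with the indices exchanged. The implication also holds for a proportional pair, because the corresponding entries of $\tY$ are then proportional by Lemma \ref{lem:rate}.

Return to general $d$. Under b), one of the maps $\varphi_i$ is linear. Applying \eqref{eq:sym} to each pair that contains this entry shows that all of them are, so $\tilde Y_j\eqd c_jY_j$ for every $j$. For $t\in\mathcal T$, the vectors $\tY(t)$ and $(c_1Y_1(t),\dots,c_dY_d(t))$ now have the same margins and the same copula, and hence the same law. A L\'evy process is determined by its law at one positive time, so $\tY$ is a rescaling of $\Y$.

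Under a), label the entries so that \eqref{W} holds for $(1,2)$. This pair is not proportional. Suppose that $\varphi_2$ is not linear, so that $\tau=\infty$. By Lemma \ref{lem:gain} and \eqref{eq:sym}, we have $\beta=0$ and $\bar r_1=\bar r_2<\infty$. By Lemmas \ref{lem:gain} and \ref{lem:compare}, either $\bar r_2=0$ or $\bar r_2\le\gamma\bar r_1$ with $\gamma<1$. In both cases $\bar r_1=\bar r_2=0$. Lemma \ref{lem:compare} then gives $r_2(y)\le\bar r_1=0$ for all $y$, a contradiction. So $\varphi_2$ is linear and b) holds. \qed

\subsection*{Proof of Theorem \ref{thm:compound}}

Condition (A1) is immediate. Condition (A2) follows from $U_i(\varepsilon)\ge\Prob(W_i\ge w)U^\star(\varepsilon/w)$ for a suitable $w>0$. Condition (A3) follows from
\[
\int\min\{s_i,s_i^p\}\rho(\dd\pmb s)
\le\E[W_i]\int_{(0,1]}z\,\rho^\star(\dd z)+\E[W_i^p]\int_{(1,\infty)}z^p\rho^\star(\dd z)<\infty.
\]

\noindent\emph{Proof of a).} Fix $z_0>0$ with $U^\star(z_0)\ge1$. For $r\ge\max\{1,1/z_0\}$,
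\[
\rho\{s_j\ge rs_i,\ s_j\ge r^{-k-1}\}\ge\Prob(W_j\ge rW_i,\ W_j\ge r^{-k}).
\]
So \eqref{W} holds with $k+1$ in place of $k$, and Theorem \ref{thm:main}a) applies.

\medskip
\noindent\emph{Proof of b).} Take $(i,j)=(1,2)$ and use the notation of the previous proof for this pair. By Theorem \ref{thm:main}b), it suffices to show that $\varphi_1$ is linear.

The support of $(Y_1(t),Y_2(t))$ is the closed additive semigroup generated by $\pmb0$ and the support of its L\'evy measure. The support of $\rho^\star$ accumulates at $0$, so this semigroup is the closed convex cone generated by the support of the scores. It thus has the form $\{\xi_1x\le y\le\xi_2x\}$ with $0<\xi_1<\xi_2<\infty$. This cone is also the closure of $\{I<\infty\}$. The support for $\tY$ is a convex cone for the same reason, and by Lemma \ref{lem:rate} its slopes satisfy $0<\tilde\xi_1<\tilde\xi_2<\infty$.

For $t\in\mathcal T$, the homeomorphisms $h_{i,t}=\tilde F_{i,t}^{-1}\circ F_{i,t}$ of $[0,\infty)$ carry one support onto the other. Hence $h_{2,t}(\xi_lx)=\tilde\xi_lh_{1,t}(x)$ for $l=1,2$. With $\xi=\xi_2/\xi_1$ and $\tilde\xi=\tilde\xi_2/\tilde\xi_1$, we get $h_{1,t}(\xi x)=\tilde\xi h_{1,t}(x)$. By \eqref{eq:shift},
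\[
h_{1,t}(tx)=t\varphi_1(x)+\tfrac12\varphi_1'(x)g_1(x)+o(1).
\]
Comparing terms gives $\varphi_1(\xi x)=\tilde\xi\varphi_1(x)$ for $\xi x<m_1$, and then
\[
u_1(\xi x)=u_1(x)/\xi,\qquad g_1(\xi x)=\xi g_1(x).
\]
We use these relations to extend $u_1$ and $g_1$ analytically to $(0,\infty)$.

Suppose that $u_1(x_*)<0$ for some $x_*$. By \eqref{eq:marg}, the function $X(\eta)=k_1'(\eta)$ satisfies, for $\eta<0$,
\begin{equation}\label{eq:ode}
X'=q(X)\,\mathcal E\big(\eta g_1(X)\big),\qquad q=\frac{g_1}{u_1},\qquad\mathcal E(z)=\frac{e^z-1}z.
\end{equation}
As $X'$ and $\mathcal E$ are positive and analytic, $q$ has only removable singularities and is positive. Also $q(\xi x)=\xi^2q(x)$. So $q(x)/x^2$ is bounded away from $0$ and $\infty$, and $g_1(x)/x$ is bounded.

As $\eta\uparrow0$ we have $|\eta|X(\eta)\le-k_1(\eta)\to0$, so $(1/X)'$ is bounded near $0$ by \eqref{eq:ode}. If $m_1$ were infinite, this would give $1/X(\eta)\le C|\eta|$, contradicting $\eta X(\eta)\to0$. Hence $m_1<\infty$, and \eqref{eq:ode} continues $X$ analytically to a maximal interval $(-\infty,\eta^*)$ with $\eta^*>0$.

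The Laplace transform of a positive measure is singular at its abscissa of convergence \citep[Chapter II, Theorem 5b]{Wid}. So $X(\eta)=\int s_1e^{\eta s_1}\rho(\dd\pmb s)$ for all $\eta<\eta^*$. In particular $X'/X$ is positive and non-decreasing. Moreover $X\to\infty$ as $\eta\uparrow\eta^*$, by maximality if $\eta^*<\infty$ and by the integral formula otherwise. At the points $\eta>0$ where $X(\eta)=\xi^nx_*$ for an integer $n$, equation \eqref{eq:ode} gives
\[
\frac{X'}X=\frac{1-e^{\eta g_1(X)}}{\eta X|u_1(X)|}\le\frac1{\eta\,x_*|u_1(x_*)|}.
\]
These points tend to $\eta^*$. Thus $X'/X$ is bounded, which forces $\eta^*=\infty$. The same bound then makes $X'/X$ tend to $0$ along a sequence, a contradiction.

Therefore $u_1\ge0$, that is, $\varphi_1$ is concave. Exchanging $\Y$ and $\tY$ shows that $\varphi_1^{-1}$ is concave too, so $\varphi_1$ is linear. \qed

\subsection*{Proof of Theorem \ref{thm:clayton}}

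\noindent\emph{Proof of a).} By \eqref{eq:clayton},
\[
1-\frac{\partial\mathcal C_{\sigma,\pmb\alpha}}{\partial z_2}
=B_{\alpha_1,\alpha_2+\sigma}\Big(\frac{q_1}{q_1+q_2}\Big).
\]
For $z_2\le z_1$ this lies between two positive constant multiples of $(z_2/z_1)^{\alpha_1/\sigma}$. Integrating in $z_2$ gives, in the same sense,
\begin{equation}\label{eq:edge}
z_2-\mathcal C_{\sigma,\pmb\alpha}(z_1,z_2)\asymp z_2(z_2/z_1)^{\alpha_1/\sigma},\qquad z_2\le z_1.
\end{equation}
For $z_1=U_1(\varepsilon)$ and $z_2=U_2(\delta)$, the left side is $\rho\{s_1<\varepsilon,\ s_2\ge\delta\}$. Letting $\varepsilon\downarrow0$, and arguing likewise with the indices exchanged, proves (A1). Now fix $\delta$ with $U_2(\delta)>0$ and take $\varepsilon=\delta/r$. Since $U_1(\varepsilon)=O(1/\varepsilon)$, we obtain $\rho\{s_2\ge rs_1,\ s_2\ge\delta\}\ge cr^{-\alpha_1/\sigma}$ for some $c>0$ and all large $r$. This implies \eqref{W}, and Theorem \ref{thm:main}a) applies.

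\medskip
\noindent\emph{Proof of b).} If $\alpha_1=\alpha_2$ and $Y_2\eqd cY_1$, then $(cY_1,Y_2)$ has a symmetric tail integral, so every $C_t$ is symmetric. Conversely, suppose that $C_t$ is symmetric on an unbounded set of times. By a), $(Y_2,Y_1)$ is a rescaling of $(Y_1,Y_2)$, so $Y_2\eqd cY_1$ for some $c>0$. Rescaling preserves the L\'evy copula, which is unique here by Theorem \ref{thm:sklar}. Hence $\mathcal C_{\sigma,\pmb\alpha}$ is symmetric. Comparing \eqref{eq:edge} with its counterpart for exchanged indices gives $\alpha_1=\alpha_2$. \qed

\begin{thebibliography}{99}

\bibitem[Bahadur and Ranga Rao(1960)]{BR}
Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. \emph{Ann. Math. Statist.} 31, 1015--1027.

\bibitem[Baouendi and Goulaouic(1973)]{BG}
Baouendi, M. S. and Goulaouic, C. (1973). Cauchy problems with characteristic initial hypersurface. \emph{Comm. Pure Appl. Math.} 26, 455--475.

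\bibitem[B\"auerle et~al.(2008)]{BBM}
B\"auerle, N., Blatter, A. and M\"uller, A. (2008). Dependence properties and comparison results for L\'evy processes. \emph{Math. Methods Oper. Res.} 67, 161--186.

\bibitem[Cont and Tankov(2004)]{CT}
Cont, R. and Tankov, P. (2004). \emph{Financial Modelling with Jump Processes}. Chapman \& Hall/CRC.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

\bibitem[Epifani and Lijoi(2010)]{EL}
Epifani, I. and Lijoi, A. (2010). Nonparametric priors for vectors of survival functions. \emph{Statist. Sinica} 20, 1455--1484.

\bibitem[Esmaeili and Kl\"uppelberg(2010)]{EK}
Esmaeili, H. and Kl\"uppelberg, C. (2010). Parameter estimation of a bivariate compound Poisson process. \emph{Insurance Math. Econom.} 47, 224--233.

\bibitem[Griffin and Leisen(2017)]{GL}
Griffin, J. E. and Leisen, F. (2017). Compound random measures and their use in Bayesian non-parametrics. \emph{J. R. Stat. Soc. Ser. B} 79, 525--545.

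\bibitem[Kallsen and Tankov(2006)]{KT}
Kallsen, J. and Tankov, P. (2006). Characterization of dependence of multidimensional L\'evy processes using L\'evy copulas. \emph{J. Multivariate Anal.} 97, 1551--1572.

\bibitem[Palmes(2014)]{Pal}
Palmes, C. (2014). Copula relations in compound Poisson processes. arXiv:1409.8621.

\bibitem[Riva-Palacio and Leisen(2019)]{RPL}
Riva-Palacio, A. and Leisen, F. (2019). Compound vectors of subordinators and their associated positive L\'evy copulas. arXiv:1909.12112.

\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Sato(1999)]{Sato}
Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

\bibitem[Semeraro(2008)]{Sem}
Semeraro, P. (2008). A multivariate variance gamma model for financial applications. \emph{Int. J. Theor. Appl. Finance} 11, 1--18.

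\bibitem[Stone(1965)]{Stone}
Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36, 546--551.

\bibitem[Widder(1941)]{Wid}
Widder, D. V. (1941). \emph{The Laplace Transform}. Princeton University Press.

\end{thebibliography}

\end{document}
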